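\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
{\Large\textbf{On the Best Coupling of Metropolis--Hastings Chains\\[3pt] for Discretized Models}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study estimators for discretized models that couple Metropolis--Hastings chains at two consecutive levels. When the two targets differ by $\eps$, one hopes for increments of variance $\eps^2$, whereas the known bounds for particular couplings are of order $\eps$. We determine what can be gained by optimizing over all Markovian couplings. On a cube of dimension $d\geq2$, and under non-degeneracy assumptions, the critical order is $\eps^{d/(d-1)}$. The best exponent over a fixed number of steps converges geometrically to $d/(d-1)$ as that number grows. For runs of length at least proportional to $\log(1/\eps)$, the exponent is strictly smaller, so the rate $\eps^2$ is missed by a power of $\eps$ already in dimension two. The lower bounds apply to every four-chain unbiased estimator whose chains have a fair chance of meeting early in the run, and the constant $d/(d-1)$ cannot be lowered. We verify the assumptions for random walk and pre-conditioned Crank--Nicolson proposals, outside a discrete set of step sizes and a hyperplane of discretization errors.
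\end{abstract}

\section{Introduction}

Let $\pi$ be a probability measure on a subset of $\R^d$ that is accessible only through approximations $(\pi_l)_{l\geq0}$, whose log-densities are accurate to order $\eps_l=2^{-\beta l}$. Multilevel and unbiased methods estimate each difference $\pi_l(\varphi)-\pi_{l-1}(\varphi)$ by a random variable $\xi_l$. Their efficiency is governed by the decay of $\Var[\xi_l]$.

Heng, Jasra, Law and Tarakanov \cite{hjlt} build $\xi_l$ from four coupled Markov chains, two on each level, and propose several couplings of Metropolis--Hastings (MH) kernels. Their variance bound is expressed through an assumed rate for the coupling. Their experiments suggest the order $\eps_l^2$, and they tune the method accordingly. Since the coupling is at the disposal of the user, it is natural to ask: \emph{how small can $\Var[\xi_l]$ be made by choosing it as well as possible?}

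The targets themselves present no obstacle, as they can be coupled with mean squared distance $O(\eps_l^2)$ \cite[Lemma 3.3]{bdj}. We show that the chains do present one, and that it is located at the exponent $d/(d-1)$. For $d\geq2$, under the assumptions of Section \ref{sec:theory}, we prove the following.
\begin{enumerate}
\item The optimal exponent of $\eps_l$ in the mean squared distance between the levels after $n$ steps converges to $d/(d-1)$, geometrically in $n$. If $n$ grows at least linearly in $l$, the exponent is strictly below $d/(d-1)$.
\item These lower bounds pass to $\Var[\xi_l]$, for any initialization, burn-in and Markovian coupling, provided that the chains meet early in the run with probability bounded away from zero.
\item Every exponent below $d/(d-1)$ is attained by a four-chain coupling for some random walk kernels that satisfy the assumptions, and for every kernel after a fixed amount of thinning.
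\end{enumerate}

The reason is a cascade. An MH kernel has an atom at the current point. If the atoms of two chains differ in mass by $\delta$, then the excess must be matched with moves of the other chain, and these fill a region of radius at least of order $\delta^{1/d}$. So with probability of order $\delta$ the chains separate to distance $\delta^{1/d}$. Their rejection probabilities then differ by that larger amount, and the argument repeats. Each stage replaces an exponent $p$ by $1+p/d$, and the fixed point of this map is $d/(d-1)$.

The earlier variance bounds that we know concern particular couplings. The order $\eps_l^2$ is obtained in \cite{jlx} for contractive kernels, with an application to the Gibbs sampler, and it is suggested there that kernels with rejection call for more intricate couplings. Bounds of order $\eps_l$ for MH couplings are given in \cite{dodwell,mnt}, and \cite{mc26} computes the leading term, again of order $\eps_l$, for an independence sampler with transported proposals. Further couplings across levels are developed in \cite{synce}, and the set of all couplings of MH kernels is described in \cite{ow}. Lower bounds over all Markovian couplings are known for a different quantity, the meeting time; see \cite{bk,bcs}. We are not aware of a previous result that rules out the order $\eps_l^2$ for all couplings, or that identifies the critical exponent. Estimators that use importance weights between levels \cite{hss,beskos} are not of the form studied here, and our lower bounds do not apply to them.

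Section \ref{sec:frame} states the problem and the results. Section \ref{sec:kernels} treats Gaussian proposals. The proofs are in Appendix \ref{sec:proofs}.

\section{General Framework}\label{sec:frame}

\subsection{Notations}

Throughout, $\X=[-1,1]^d$ with $d\geq2$, $|\cdot|$ is the Euclidean norm, $B(x,h)$ is an open ball and $\id(x)=x$. For a function $f$, $\|f\|_\infty$ is its supremum norm and $\|f\|_{\Lip}$ its Lipschitz constant. For a signed measure, $\|\mu\|_1=|\mu|(\X)$. For two measures of equal mass, $\cW_p(\mu,\mu')^p$ is the minimum of $\int|y-y'|^p\,\Gamma(dy,dy')$ over their couplings $\Gamma$. For a random vector, $\Var[Y]=\E|Y-\E Y|^2$, taken to be infinite if $Y$ is not square integrable. The Gaussian density with mean $\mu$ and covariance $\Sigma$ is $\phi_d(\cdot\,;\mu,\Sigma)$.

We fix $\beta>0$ and set $\Delta_l=2^{-l}$, $\eps_l=\Delta_l^\beta$ and
\[
p_\star=\frac{d}{d-1},\qquad p_j=p_\star+\frac{2-p_\star}{d^{\,j}}\quad(j\geq0).
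\]
Thus $p_0=2$ and $p_{j+1}=1+p_j/d$.

\subsection{Motivating Example}\label{sec:example}

In the elliptic inverse problem of \cite[Section 2.2]{hjlt}, a uniformly positive diffusion coefficient depends affinely on $x\in\X$ and the prior is uniform. The posterior has un-normalized density $\gamma(x)=\exp\{-|\mathsf{y}-G(x)|^2/(2\varsigma^2)\}$, where $\mathsf y$ is the data and $G$ collects linear functionals of the solution. Replacing $G$ by its finite element approximation gives $\gamma_l$. The properties that we need are the following.
\begin{itemize}
\item[(\textbf{H1})] The function $\gamma$ is positive and continuously differentiable on $\X$, $\sup_l\|\log\gamma_l\|_{\Lip}<\infty$, and $\|\log\gamma_l-\log\gamma\|_\infty\leq C\eps_l$.
\end{itemize}
They hold in this example with $\beta=2$. Here $\gamma$ is also real-analytic, and in one space dimension an evaluation of $\gamma_l$ has cost of order $\Delta_l^{-1}$. Note that $d$ is the number of unknown parameters.

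\subsection{Coupled Chains}

\subsubsection{Two Chains}

For $l\in\{0,1,\dots,\infty\}$, let $K_l$ be a $\pi_l$-invariant Markov kernel on $\X$ of the form
\begin{equation}\label{eq:kernel}
K_l(x,dy)=r_l(x)\delta_x(dy)+g_l(x,y)\,dy .
\end{equation}
For an MH kernel, $r_l(x)$ is the rejection probability and $g_l$ is the proposal density times the acceptance probability. We omit the subscript when $l=\infty$.

An \emph{adapted pair} at level $l\geq1$ is a process $(X_n,X_n')_{n\geq0}$, adapted to a filtration $(\F_n)$, such that
\[
\PP(X_{n+1}\in\cdot\mid\F_n)=K_l(X_n,\cdot),\qquad \PP(X'_{n+1}\in\cdot\mid\F_n)=K_{l-1}(X'_n,\cdot).
\]
The initial law is arbitrary. This includes every Markovian coupling, and it also allows the coupling of each step to depend on time and on the whole past. Define
\[
V_l(n)=\inf\ \E|X_n-X_n'|^2,
\]
where the infimum is over all adapted pairs. Discarding the first step of a pair shows that $V_l(n)$ is non-decreasing in $n$.

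\subsubsection{Four Chains and Unbiased Estimation}

A \emph{four-chain coupling} is an adapted process $(X_{n,s},W_{n,s})_{n\geq0,\,s\in\{l,l-1\}}$ in which each coordinate on level $s$ moves according to $K_s$, conditionally on $\F_n$. We require that the meeting times $\tau_s=\inf\{n\geq1:X_{n,s}=W_{n,s}\}$ are almost surely finite and that $X_{n,s}=W_{n,s}$ for $n\geq\tau_s$. Write $\check\tau_l=\tau_l\vee\tau_{l-1}$. For integers $0\leq k\leq m$, the increment of \cite{hjlt} is $\xi_l(\varphi)=H_l-H_{l-1}$, where
\begin{equation}\label{eq:H}
H_s=\frac{1}{m-k+1}\sum_{n=k}^m\varphi(X_{n,s})+\sum_{n=k+1}^{\tau_s-1}\Big(1\wedge\frac{n-k}{m-k+1}\Big)\{\varphi(X_{n,s})-\varphi(W_{n,s})\}.
\end{equation}
If $W_{0,s}\sim\nu_s$, $X_{0,s}\sim\nu_sK_s$ and $\tau_s$ has geometric tails, then $\E H_s=\pi_s(\varphi)$ for bounded $\varphi$ and the uniformly ergodic kernels considered below \cite{glynn,jacob}. With $\xi_0=H_0$ and an independent level $L$ drawn from a positive mass function $\PP_L$, the single term estimator \cite{rhee} of $\pi(\varphi)$ is
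\begin{equation}\label{eq:single}
\xi_L(\varphi)/\PP_L(L).
\end{equation}

Our lower bounds place no condition on the initial laws. One may therefore take $W_{n,s}=X_{n,s}$, which gives the usual multilevel difference of ergodic averages.

\subsection{Theoretical Results}\label{sec:theory}

\subsubsection{Assumptions and Results}

Let $A_0=1$ and $A_j(x)=\int_\X g(x,y)A_{j-1}(y)\,dy$. This is the probability that the limiting chain, started at $x$, accepts its first $j$ proposals.

\begin{itemize}
\item[(\textbf{A1})] There exist $c,C\in(0,\infty)$ such that, for all $l\leq\infty$ and $x,x',y\in\X$,
\begin{gather*}
r_l(x)\geq c,\qquad c\leq g_l(x,y)\leq C,\\
|g_l(x,y)-g_l(x',y)|\leq C|x-x'|,\qquad |g_l(x,y)-g(x,y)|\leq C\eps_l .
\end{gather*}
\item[(\textbf{A2})] There exists $c>0$ such that $\cW_1(\pi_l\circ r_l^{-1},\pi_{l-1}\circ r_{l-1}^{-1})\geq c\,\eps_l$ for all large $l$.
\item[(\textbf{A3})] There exist $c>0$, $J\geq1$, $0<t_0\leq R$ and a ball $B(x_\circ,2R)\subset\X$ such that:
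\begin{enumerate}
\item for $x,x'\in B(x_\circ,2R)$, one has $\max_{j\leq J}|A_j(x)-A_j(x')|\geq c|x-x'|$;
\item for $x,x'\in\X$ with $|x-x'|\leq t_0$, there is a $1$-Lipschitz $f$, vanishing outside $B(x_\circ,R)$, such that $Kf(x)-Kf(x')\geq c|x-x'|$.
\end{enumerate}
\end{itemize}

Our main result identifies the critical exponent. Neither the constants below nor the meaning of ``large $l$'' depend on the coupling.

\begin{theorem}\label{thm:main}
Assume (A1-3).
\begin{enumerate}
\item For every $n\geq1$ and $p\in(1,p_\star)$ there is a $C<\infty$ such that $V_l(n)\leq C\eps_l^p$ for all $l\geq1$.
\item There is an integer $N$ with the following property. For every $j\geq1$ there is a $c>0$ such that, for large $l$ and all $n\geq jN$,
\[
V_l(n)\geq c\,\eps_l^{p_j}\quad\text{if }d\geq3,\qquad\qquad V_l(n)\geq c\,l^{\,j}\eps_l^{2}\quad\text{if }d=2 .
\]
\item For every $\theta>0$ there are $p<p_\star$ and $c>0$ such that $V_l(n)\geq c\,\eps_l^p$ for large $l$ and all $n\geq\theta l$.
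\end{enumerate}
\end{theorem}

In particular, for fixed $n\geq jN$, every limit point of $\log V_l(n)/\log\eps_l$ as $l\to\infty$ lies in $[p_\star,p_j]$.

The next result transfers the lower bounds to the increments. It shows that neither time-averaging nor the bias correction can cancel the discrepancy between the levels. Let $\varphi_\star:\X\to\R^{2d}$ be the Lipschitz function $\varphi_\star=(\id,\ \id-K(\id))$.

\begin{theorem}\label{thm:four}
Assume (A1). There exist $c,C\in(0,\infty)$ such that, for every $l\geq1$, every four-chain coupling and all $0\leq k\leq m$ with $m\geq4$,
\[
\Var[\xi_l(\varphi_\star)]\ \geq\ \frac{\PP(\check\tau_l\leq m/4)}{m-k+1}\Big\{c\,V_l(\lfloor m/4\rfloor)-C\eps_l^2\Big\}.
\]
The same bound holds for $\Var[\xi_l(\id)]$ with $(m-k+1)^2$ in the denominator.
\end{theorem}

Under (A1-3), the term $C\eps_l^2$ is negligible as $l\to\infty$ whenever $m\geq4N$. For the converse, set
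\[
\kappa=\inf_{l,x,y}g_l(x,y),\qquad \Lambda=\sup_{l,\,x\neq x'}\frac{1}{|x-x'|}\int_\X|g_l(x,y)-g_l(x',y)|\,dy .
\]

\begin{theorem}\label{thm:upper}
Assume (A1) and let $p\in(1,p_\star)$. There is a $c_{d,p}>0$, depending only on $d$ and $p$, such that the following holds if $\Lambda\leq c_{d,p}\kappa$. There are Markovian four-chain couplings for which $\check\tau_l$ has a geometric law that does not depend on $l$, and
\[
\E[\xi_l(\varphi)]=\pi_l(\varphi)-\pi_{l-1}(\varphi),\qquad \E|\xi_l(\varphi)|^2\leq C\|\varphi\|_{\Lip}^2\,\eps_l^p
\]
for all $l\geq1$, $0\leq k\leq m$ and Lipschitz $\varphi$. For arbitrary $\Lambda$, the same conclusion holds with $K_l^M$ in place of $K_l$, for some $M$ that does not depend on $l$.
\end{theorem}

\subsubsection{Discussion of Assumptions}

Assumption (A1) holds for the usual proposals on a compact space. It allows the proposal to change by $O(\eps_l)$ between levels.

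Assumption (A2) says that the discretization error is visible in the stationary law of the rejection probability. It is enough that the two mean acceptance rates differ by at least $c\,\eps_l$. Some such condition is necessary. If $K_{l-1}$ is the image of $K_l$ under a bijection that moves points by $O(\eps_l)$, then $V_l(n)=O(\eps_l^2)$, and in that case the two laws in (A2) are equal.

Assumption (A3) says that a small displacement of the state affects later rejections. Its first part is needed in only one ball. Its second part says that a displacement anywhere is felt in that ball after one step. The assumption fails for the independence sampler, for which every $A_j$ is a function of the importance weight alone.

\subsubsection{Implication of Results and Choice of $\PP_L$}

Suppose that a step on level $l$ has cost of order $\Delta_l^{-\omega}$, and let $(k_l,m_l)$ depend on the level.

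\begin{cor}\label{cor:cost}
Assume (A1-3), and consider any four-chain couplings with $\liminf_l\PP(\check\tau_l\leq m_l/4)>0$. Let $p>p_\star$. There is an $m_\star$, depending only on $p$ and the kernels, such that the following hold for \eqref{eq:single} with $\varphi=\varphi_\star$, whenever $m_l\geq m_\star$ for large $l$.
\begin{enumerate}
\item If $\omega\geq p\beta$, then no $\PP_L$ gives both finite variance and finite expected cost.
\item If $(m_l)$ is bounded and $\PP_L(l)\propto\Delta_l^\eta$ with $\eta\geq p\beta$, then the variance is infinite. This also holds for $\varphi=\id$.
\end{enumerate}
If $\liminf_l m_l/l>0$, then the first statement holds for some $p<p_\star$.
\end{cor}

A variance of order $\eps_l^2$ would allow every $\omega<2\beta$, and it leads to the choice $\eta=\beta+\omega/2$ in \cite{hjlt}. That choice exceeds $p_\star\beta$ as soon as $d>1+2\beta/\omega$. For the rates of Section \ref{sec:example} it is $\eta=5/2$. Under the conditions of the corollary, it then gives infinite variance for every coupling once $d\geq6$.

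In the other direction, suppose that $\omega<p_\star\beta$. Theorem \ref{thm:upper}, with fixed $m$ and $\omega<\eta<p\beta$, gives finite variance. It also gives finite expected cost if a coupled step is charged $O(\Delta_l^{-\omega})$.

\begin{rem}
The couplings of Theorem \ref{thm:upper} use optimal transport plans; they establish sharpness and are not offered as practical algorithms. The lower bounds concern vector-valued functions, so they do not exclude a coupling tailored to one scalar function. They are asymptotic in $l$, and we do not estimate $N$, so they need not be visible in a given experiment. We do not determine the exact exponent in Theorem \ref{thm:main}.3 for a given kernel.
\end{rem}

\section{Specific Kernels}\label{sec:kernels}

\subsection{Random Walk and Pre-conditioned Crank--Nicolson Proposals}

Fix $b\geq0$. For $\sigma$ in the interval $\mathcal I=\{\sigma>0:b\sigma^2<1\}$, consider the proposal density
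\[
q(x,y)=\phi_d(y;ax,\sigma^2I_d),\qquad a=\sqrt{1-b\sigma^2}.
\]
This is the random walk when $b=0$. When $b>0$, it is the pre-conditioned Crank--Nicolson proposal with reference covariance $b^{-1}I_d$. Proposals outside $\X$ are rejected. With $w_l(x)=\gamma_l(x)e^{b|x|^2/2}$ and $w(x)=\gamma(x)e^{b|x|^2/2}$, the MH kernel has the form \eqref{eq:kernel} with
\begin{equation}\label{eq:g}
g_l(x,y)=q(x,y)\Big(1\wedge\frac{w_l(y)}{w_l(x)}\Big).
\end{equation}
Let $\Upsilon(x)=\int_\X q(x,y)\I\{w(y)>w(x)\}\,dy$ be the probability of an uphill proposal.

\begin{prop}\label{prop:gauss}
Assume (H1), and that every level set of $w$ has Lebesgue measure zero.
\begin{enumerate}
\item (A1) holds for every $\sigma\in\mathcal I$.
\item Suppose that $\log\gamma_l=\log\gamma+\eps_l\psi+o(\eps_l)$ uniformly on $\X$. Then (A2) holds whenever $\mathrm{Cov}_\pi(\psi,\Upsilon)\neq0$. This excludes one hyperplane of functions $\psi$.
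\item (A3) holds for all sufficiently small $\sigma$. The set of $\sigma$ for which it fails has no accumulation point in $\mathcal I$.
\end{enumerate}
\end{prop}

The condition on level sets holds when $w$ is real-analytic and not constant.

\subsection{Kernels that Approach the Critical Exponent}

Take $b=0$ and put $\ell=\sup_l\|\log\gamma_l\|_{\Lip}$. By \eqref{eq:g}, $\log g_l$ is $(2\sqrt d\,\sigma^{-2}+\ell)$-Lipschitz in $x$, and $g_l\leq\kappa\exp(2d\sigma^{-2}+2\sqrt d\,\ell)$. Hence
\[
\Lambda/\kappa\leq2^d\big(2\sqrt d\,\sigma^{-2}+\ell\big)\exp\big(2d\sigma^{-2}+2\sqrt d\,\ell\big).
\]
Given $p<p_\star$, choose a non-constant analytic $\gamma$ with $\|\log\gamma\|_{\Lip}$ small, and then a large $\sigma$ outside the exceptional set. Take $\gamma_l=\gamma e^{\eps_l\psi}$, with $\|\psi\|_{\Lip}$ small and $\mathrm{Cov}_\pi(\psi,\Upsilon)\neq0$. These kernels satisfy (A1-3) and $\Lambda\leq c_{d,p}\kappa$. So $p_\star$ cannot be replaced by a smaller number in our lower bounds for $\Var[\xi_l]$, even for random walk kernels without thinning.

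\appendix

\section{Proofs}\label{sec:proofs}

We first deduce the main results from a series of lemmata, then prove the lemmata, and finally prove Proposition \ref{prop:gauss}. The positive constants $c$ and $C$ may change from line to line. They never depend on $l$, on the coupling or on the starting points. We write $\eps=\eps_l$ and $\lambda=1-2^d\kappa$, so that $0<r_l\leq\lambda<1$. For an adapted pair, set
\[
\rho_n=|X_n-X_n'|,\qquad \zeta_n=|r_l(X_n)-r_{l-1}(X_n')|,\qquad \delta=\rho_0+\eps\leq2\sqrt d+1 .
\]
The lemmata are stated for pairs started at a deterministic point $(x,x')$. Under a regular conditional law given $\F_n$, the future of an adapted pair is such a pair. The lemmata may therefore be applied conditionally at any time.

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Part 1.} Start from $X_0=X_0'$ and use the kernel $P$ of Lemma \ref{lem:kernel}. Then $\E\rho_{i+1}^p\leq C(\E\rho_i^p+\eps^p)$ for each $i$. Since $\rho_n^2\leq C\rho_n^p$, the claim follows.

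\emph{Part 2.} Let $N$ be as in Lemma \ref{lem:detect}. Apply Lemma \ref{lem:stage} to the last block of $N$ steps with exponent $p_0=2$, to the preceding block with exponent $p_1$, and so on. This gives, for every $n\geq0$,
\begin{equation}\label{eq:cascade}
\E[\rho_{n+jN}^2]\geq c\,\E[(\rho_n+\eps)^{p_j}],
\end{equation}
where $c$ depends on $j$. Hence $V_l(jN)\geq c\,\eps^{p_j}$. When $d=2$, iterating Lemma \ref{lem:log} in the same way gives $V_l(jN)\geq c\,\Phi_j(\eps)\geq c\,l^j\eps^2$. The claim follows because $V_l$ is non-decreasing.

\emph{Part 3.} Let $\bar p$ and $t_1$ be as in Lemma \ref{lem:expand}, and let $c_0$ be as in \eqref{eq:persist}. Choose $\vartheta\in(0,\theta/(2N))$ so small that $c_0^{\vartheta N}\geq2^{-\beta(p_\star-\bar p)/2}$. Then choose $j\geq1$ such that $p_j-\vartheta/\beta<p_\star$. Put $I=\lfloor\vartheta l\rfloor$ and $n_l=(I+j)N$, and take $l$ so large that $n_l\leq\theta l$ and $\eps\leq t_1/2$.

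For any adapted pair, let
\[
u_i=\E[(\rho_{iN}+\eps)^{\bar p}]\geq\eps^{\bar p},\qquad v_i=\PP(\rho_{iN}>t_1/2).
\]
Lemma \ref{lem:expand}, applied on the event $\{\rho_{iN}\leq t_1/2\}$, gives $u_{i+1}\geq4(u_i-C_0v_i)$ with $C_0=(2\sqrt d+1)^2$.

Suppose first that $C_0v_i\leq u_i/2$ for all $i<I$. Then $u_I\geq2^I\eps^{\bar p}$. By \eqref{eq:cascade} and Jensen's inequality, which applies because $p_j>\bar p$,
\[
\E\rho_{n_l}^2\geq c\,u_I^{p_j/\bar p}\geq c\,2^I\eps^{p_j}\geq c\,\eps^{p_j-\vartheta/\beta}.
\]
Otherwise $v_i\geq\eps^{\bar p}/(2C_0)$ for some $i<I$, and \eqref{eq:persist} gives
\[
\E\rho_{n_l}^2\geq c\,c_0^{n_l}\eps^{\bar p}\geq c\,\eps^{(\bar p+p_\star)/2}.
\]
Both exponents are below $p_\star$. Take $p$ to be the larger one and use the monotonicity of $V_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
We may suppose that the increment is square integrable. Write $X_n=X_{n,l}$, $X_n'=X_{n,l-1}$, $T=m-k+1$, $n_0=\lfloor m/4\rfloor$ and $G=\{\check\tau_l\leq n_0\}\in\F_{n_0}$. Let $\mathcal N$ be the set of integers in $[k\vee(m/2),m]$. It has at least $T/2$ elements, and each of them satisfies $n-n_0\geq n_0\geq1$. Conditionally on $G$, the process $(X_{n_0+i},X'_{n_0+i})_{i\geq0}$ is an adapted pair. Hence
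\begin{equation}\label{eq:onG}
\E[\I_G\,\rho_n^2]\geq\PP(G)V_l(n_0),\qquad n\in\mathcal N .
\end{equation}

On $G$, the second sum in \eqref{eq:H} is determined by $\F_{n_0}$ on both levels. So, on $G$ and for $n\in\mathcal N$, the variable $\E[\xi_l(\varphi)\mid\F_n]$ is the sum of an $\F_{n-1}$-measurable term and $Y_n/T$, where
\[
Y_n=\sum_{j=0}^{m-n}\big\{K_l^j\varphi(X_n)-K_{l-1}^j\varphi(X_n')\big\}.
\]
By the orthogonality of martingale increments,
\begin{equation}\label{eq:mart}
\Var[\xi_l(\varphi)]\geq T^{-2}\sum_{n\in\mathcal N}\E\big[\I_G\,\Var[Y_n\mid\F_{n-1}]\big].
\end{equation}
For $\varphi=\id$, keep only the term $n=m$, for which $Y_m=X_m-X_m'$. Lemma \ref{lem:var} and \eqref{eq:onG} then give the second statement. They also give the first when $T$ is bounded.

Now let $\varphi=\id-K(\id)$ and $i=m-n$. For $s\in\{l,l-1\}$,
\[
\sum_{j=0}^iK_s^j\varphi=\id-K_s^{i+1}(\id)+\sum_{j=0}^iK_s^j(K_s-K)(\id).
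\]
By Lemma \ref{lem:erg}, the last sum is within $C\eps$ of a constant, and
\[
|K_l^{i+1}(\id)(X_n)-K_{l-1}^{i+1}(\id)(X_n')|\leq C(i+1)^2\lambda^i\rho_n+C\eps .
\]
The triangle inequality for standard deviations and Lemma \ref{lem:var} now give
\[
\Var[Y_n\mid\F_{n-1}]^{1/2}\geq\big(c-C(i+1)^2\lambda^i\big)\,\E[\rho_n^2\mid\F_{n-1}]^{1/2}-C\eps .
\]
So there is a constant $i_0$ such that $\Var[Y_n\mid\F_{n-1}]\geq c\,\E[\rho_n^2\mid\F_{n-1}]-C\eps^2$ whenever $m-n\geq i_0$. If $T\geq4i_0$, at least $T/4$ elements of $\mathcal N$ satisfy this condition. The first statement then follows from \eqref{eq:onG} and \eqref{eq:mart}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\alpha$, $\tilde P$ and $P$ be as in Lemma \ref{lem:kernel}. Choose $c_{d,p}$ so that $C_{d,p}c_{d,p}^p\leq2^{d-1}$. Then the right side of \eqref{eq:onestep} is at most $(1-\alpha)|x-x'|^p+C\eps^p$.

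We use a regeneration that is common to the four chains, in the manner of \cite{nummelin}. Draw independent uniform points $U,U'$ in $\X$. Set $W_{0,l}=W_{0,l-1}=U'$ and draw $(X_{0,l},X_{0,l-1})$ from $P((U,U),\cdot)$. Each later step is as follows.
\begin{enumerate}
\item With probability $\alpha$, move all four chains to one uniform point.
\item Otherwise, move the pairs $(X_{n,l},X_{n,l-1})$ and $(W_{n,l},W_{n,l-1})$ by $\tilde P/(1-\alpha)$. Use the same draw if the two pairs are equal, and independent draws if they are not.
\end{enumerate}
Each chain has the correct kernel. Before the first regeneration, $X_{n,s}\neq W_{n,s}$ almost surely, since they are conditionally independent and their laws have no common atom. So $\tau_l=\tau_{l-1}$ is the first regeneration time $\tau$, which is geometric with parameter $\alpha$. Unbiasedness follows as recalled after \eqref{eq:H}.

Let $\rho_n$ be the distance across levels within either pair. By \eqref{eq:onestep}, $\sup_n\E\rho_n^p\leq C\eps^p$ and
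\[
\E[\rho_n^p\I\{\tau>n\}]\leq(1-\alpha)\E[\rho_{n-1}^p\I\{\tau>n-1\}]+C(1-\alpha)^{n-1}\eps^p .
\]
Hence $\E[\rho_n^p\I\{\tau>n\}]\leq C(n+1)(1-\alpha)^n\eps^p$. Since $\rho_n^2\leq C\rho_n^p$, Minkowski's inequality applied to $H_l-H_{l-1}$ gives the bound on the second moment.

Finally, $K_l^M$ has the form \eqref{eq:kernel}. It satisfies $K_l^M(x,dy)\geq\kappa\,dy$ and $\|K_l^M(x,\cdot)-K_{l-1}^M(x,\cdot)\|_1\leq CM\eps$. By Lemma \ref{lem:erg}, its constant $\Lambda$ is at most $CM^2\lambda^M$. So the preceding argument applies to it when $M$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
Choose $j\geq1$ with $p_j\leq p$ and put $m_\star=4jN$. Theorems \ref{thm:main} and \ref{thm:four} give $\E|\xi_l(\varphi_\star)|^2\geq c\,\Delta_l^{p\beta}/m_l$ for large $l$. Here $c$ and the threshold for $l$ also depend on the assumed bound on the meeting probabilities. The second moment of \eqref{eq:single} is $\sum_l\E|\xi_l|^2/\PP_L(l)$, which proves the second statement; the case $\varphi=\id$ is the same.

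The expected cost is at least $c\sum_lm_l\Delta_l^{-\omega}\PP_L(l)$. The product of the $l$-th terms of the two series is at least $c\,\Delta_l^{p\beta-\omega}$. So they cannot both converge if $\omega\geq p\beta$. For the last claim, use part 3 of Theorem \ref{thm:main} in place of part 2.
\end{proof}

\subsection{Technical Results for the Lower Bounds}

Let $\Pi_l$ be the kernel $\Pi_l(x,\cdot)=\pi_l$. The first lemma consists of standard estimates.

\begin{lem}\label{lem:erg}
Assume (A1). For all $l,n\geq1$ and Lipschitz $f$:
\begin{enumerate}
\item $\|(K_s^n-\Pi_s)f\|_\infty\leq2\lambda^n\|f\|_\infty$ for $s\in\{l,l-1\}$, and $\|\pi_l-\pi_{l-1}\|_1\leq C\eps$;
\item $\|(K_l^n-\Pi_l)f-(K_{l-1}^n-\Pi_{l-1})f\|_\infty\leq Cn\lambda^n\eps\|f\|_\infty$;
\item the absolutely continuous part of $K_s^n(x,\cdot)$ is $Cn^2\lambda^n$-Lipschitz in $x$ for the norm $\|\cdot\|_1$, and $\|K_s^nf\|_{\Lip}\leq Cn^2\lambda^n(\|f\|_\infty+\|f\|_{\Lip})$.
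\end{enumerate}
\end{lem}

\begin{proof}
The first bound follows from the Doeblin condition $K_s(x,dy)\geq\kappa\,dy$. The second follows from the identity $\pi_l-\pi_{l-1}=\pi_l(K_l-K_{l-1})\sum_{n\geq0}(K_{l-1}^n-\Pi_{l-1})$. For part 2, write $K_s^n-\Pi_s=(K_s-\Pi_s)^n$ and telescope.

For part 3, let $\mu_x(dy)=g_s(x,y)\,dy$ and decompose according to the time of the first move:
\[
K_s^n(x,\cdot)=r_s(x)^n\delta_x+(1-r_s(x)^n)\pi_s+\sum_{i=0}^{n-1}r_s(x)^i\mu_x(K_s^{n-1-i}-\Pi_s).
\]
Since $r_s\leq\lambda$, each of the last $n+1$ terms is $Cn\lambda^n$-Lipschitz in $x$. Also $\|r_s^nf\|_{\Lip}\leq Cn\lambda^n(\|f\|_\infty+\|f\|_{\Lip})$.
\end{proof}

\begin{lem}\label{lem:atom}
Assume (A1). There are $c_0,h_0\in(0,1)$ such that, for all $h>0$ and $z\in\R^d$,
\begin{gather}
\PP(\rho_1\geq h)\geq\zeta_0-Ch^d,\label{eq:atom1}\\
\PP\big(|X_1-X_1'-z|\geq|x-x'-z|\wedge h_0\big)\geq c_0.\label{eq:atom2}
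\end{gather}
Consequently, for all $n,i\geq0$,
\begin{equation}\label{eq:persist}
\PP(\rho_{n+i}\geq\rho_n\wedge h_0\mid\F_n)\geq c_0^{\,i}.
\end{equation}
\end{lem}

\begin{proof}
We have $\PP(X_1=x)=r_l(x)$ and $\PP(X_1'\in B(x,h))\leq r_{l-1}(x')+Ch^d$. Together with the same argument for the chains exchanged, this gives \eqref{eq:atom1}.

If $0<h\leq|x-x'-z|$, then $x'\notin B(x-z,h)$, so $\PP(X_1'\in B(x-z,h))\leq Ch^d$. Hence $\PP(|X_1-X_1'-z|\geq h)\geq r_l(x)-Ch^d$, which gives \eqref{eq:atom2}. Iterating the case $z=0$ gives \eqref{eq:persist}.
\end{proof}

The next lemma shows that no coupling can keep the two rejection probabilities matched. It is the only place where (A2) and (A3) are used directly.

\begin{lem}\label{lem:detect}
Assume (A1-3). There are $N\geq2$ and $c_1>0$ such that, for large $l$, if $\rho_0\leq t_0$ then
\[
\PP(\rho_1>t_0)\geq c_1\delta\qquad\text{or}\qquad\max_{n<N}\E\zeta_n\geq c_1\delta .
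\]
\end{lem}

\begin{proof}
Let $e_{j,n}=\E|A_j(X_n)-A_j(X_n')|$. We have $A_j=KA_{j-1}-rA_{j-1}$ and $0\leq A_j\leq1$. Replacing $(K,r)$ by $(K_l,r_l)$ at $X_n$, and by $(K_{l-1},r_{l-1})$ at $X_n'$, causes an error of at most $C\eps$. Therefore
\[
e_{j,n}\leq e_{j-1,n+1}+e_{j-1,n}+\E\zeta_n+C\eps .
\]
Since $e_{0,n}=0$, it follows that $\sum_{j\leq J}e_{j,1}\leq C(\sum_{n=1}^J\E\zeta_n+\eps)$.

Take $f$ from (A3).2, and note that $\|f\|_\infty\leq R\leq1$. If $\rho_1\leq t_0$ and $f(X_1)\neq f(X_1')$, then both points lie in $B(x_\circ,2R)$. By (A3).1, in that case $|f(X_1)-f(X_1')|\leq\rho_1\leq C\sum_{j\leq J}|A_j(X_1)-A_j(X_1')|$. Since $c\rho_0\leq\E[f(X_1)-f(X_1')]+C\eps$, we obtain
\begin{equation}\label{eq:det1}
\delta\leq C\Big(\PP(\rho_1>t_0)+\sum_{n=1}^J\E\zeta_n+\eps\Big).
\end{equation}

It remains to bound $\eps$. By (A2) and Kantorovich duality, there is a $1$-Lipschitz $F:[0,1]\to\R$ with $F(0)=0$ such that the functions $f_s=F\circ r_s$ satisfy $\pi_l(f_l)-\pi_{l-1}(f_{l-1})\geq c\,\eps$. They are uniformly bounded and uniformly Lipschitz, and $\|f_l-f_{l-1}\|_\infty\leq C\eps$. By Lemma \ref{lem:erg}, for every $n\geq1$,
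\[
\E\zeta_n\geq K_l^nf_l(x)-K_{l-1}^nf_{l-1}(x')\geq c\,\eps-Cn^2\lambda^n\delta .
\]
Substitute this bound on $\eps$ into \eqref{eq:det1}. Fix $n\geq J$ so large that the resulting coefficient of $\delta$ on the right is at most $1/2$. The claim follows with $N=n+1$.
\end{proof}

\begin{lem}\label{lem:stage}
Assume (A1-3). For large $l$ and all $p\in[1,2]$, one has $\E\rho_N^p\geq c\,\delta^{1+p/d}$.
\end{lem}

\begin{proof}
If $\rho_0>t_0$ or $\PP(\rho_1>t_0)\geq c_1\delta$, then \eqref{eq:persist} gives $\E\rho_N^p\geq c\delta$. This suffices because $\delta$ is bounded. Otherwise $\E\zeta_n\geq c_1\delta$ for some $n<N$. Apply \eqref{eq:atom1} at time $n$, with $h$ chosen so that $Ch^d=c_1\delta/2$. This gives $\PP(\rho_{n+1}\geq h)\geq c_1\delta/2$. By \eqref{eq:persist}, $\E\rho_N^p\geq c\delta(h\wedge h_0)^p\geq c\,\delta^{1+p/d}$.
\end{proof}

That argument uses only the scale $\delta^{1/d}$. The excess mass of the atom must also cross the larger annuli around it, and at the exponent $p_\star$ each annulus costs the same amount. This is the content of the next lemma.

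\begin{lem}\label{lem:scales}
Assume (A1-3). There are $c_2,c_3>0$ such that the following holds for large $l$. Let $p\in(1,2]$ and $D\geq1$, and suppose that $\E\rho_n^p\leq D\delta^p$ for $0\leq n\leq N$. Let $\cH$ be a non-empty finite subset of $\{8^{-i}t_0:i\geq0\}$, all of whose elements satisfy
\begin{equation}\label{eq:H2}
Dh^d\leq c_2,\qquad D\delta^{p-1}h^{-p}\leq c_2 .
\end{equation}
Then, for some $n<N$,
\[
\E\big[\rho_{n+1}^p\I\{\rho_{n+1}\leq\max\cH\}\big]\geq c_3\,\delta^p\sum_{h\in\cH}h^{d-(d-1)p}.
\]
\end{lem}

\begin{proof}
By Markov's inequality, $\PP(\rho_n>h/2)\leq4c_2\delta$ for $n\leq N$ and $h\in\cH$. For small $c_2$, this forces $\rho_0\leq t_0$ and $\PP(\rho_1>t_0)<c_1\delta$. Lemma \ref{lem:detect} then provides an $n<N$ with $\E\zeta_n\geq c_1\delta$.

Fix $h\in\cH$ and let $\chi(y)=1\wedge(2-|y-X_n|/h)_+$. On $\{\rho_n\leq h\}$ we have $\chi(X_n)=\chi(X_n')=1$, and so
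\[
\E[\chi(X_{n+1})-\chi(X'_{n+1})\mid\F_n]=r_l(X_n)-r_{l-1}(X_n')+\int_\X\chi(y)\{g_l(X_n,y)-g_{l-1}(X_n',y)\}\,dy .
\]
The integral is at most $Ch^d(\rho_n+\eps)$ in absolute value. Define the event
\[
E_h=\{h/2<|X_{n+1}-X_n|\leq4h,\ \ \rho_{n+1}\leq h/2\}.
\]
If $\rho_{n+1}\leq h/2$ and $E_h$ fails, then $\chi(X_{n+1})$ and $\chi(X'_{n+1})$ are both $1$ or both $0$. Since $\chi$ is $h^{-1}$-Lipschitz and $\E\rho_n+\eps\leq2D\delta$,
\begin{align*}
c_1\delta\leq\E\zeta_n&\leq h^{-1}\E[\rho_{n+1}\I_{E_h}]+CDh^d\delta+\PP(\rho_n>h)+\PP(\rho_{n+1}>h/2)\\
&\leq h^{-1}\E[\rho_{n+1}\I_{E_h}]+Cc_2\delta .
\end{align*}
For small $c_2$, we obtain $\E[\rho_{n+1}\I_{E_h}]\geq c_1h\delta/2$. On $E_h$ the first chain moves, by at most $4h$, so $\PP(E_h)\leq Ch^d$. H\"older's inequality gives
\[
\E[\rho_{n+1}^p\I_{E_h}]\geq\E[\rho_{n+1}\I_{E_h}]^p\,\PP(E_h)^{1-p}\geq c_3\,\delta^ph^{d-(d-1)p},
\]
with $c_3$ independent of $p\in(1,2]$ and $D$. The events $E_h$, $h\in\cH$, are disjoint, and summing over them completes the proof.
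\end{proof}

\begin{lem}\label{lem:expand}
Assume (A1-3). There are $\bar p\in(1,p_\star)$ and $t_1>0$ such that, for large $l$, $\E\rho_N^{\bar p}\geq4\delta^{\bar p}$ whenever $\delta\leq t_1$.
\end{lem}

\begin{proof}
By \eqref{eq:persist}, there is a $c_4\in(0,1]$ such that $\E\rho_N^p\geq c_4\E\rho_n^p$ for all $n\leq N$ and $p\in[1,2]$. Put $D=4/c_4$ and make three choices in turn. First choose $\cH$ with more than $2D/c_3$ elements, all satisfying $Dh^d\leq c_2$. Next choose $\bar p\in(1,p_\star)$ so close to $p_\star$ that $h^{d-(d-1)\bar p}\geq1/2$ on $\cH$. Finally choose $t_1$ so that $Dt_1^{\bar p-1}h^{-\bar p}\leq c_2$ on $\cH$.

If $\delta\leq t_1$ and $\E\rho_N^{\bar p}<4\delta^{\bar p}$, then $\E\rho_n^{\bar p}\leq D\delta^{\bar p}$ for all $n\leq N$. Lemma \ref{lem:scales} then gives $\E\rho_{n+1}^{\bar p}>D\delta^{\bar p}$ for some $n<N$, a contradiction.
\end{proof}

\begin{lem}\label{lem:log}
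Assume (A1-3) and $d=2$. Fix $j\geq1$, and let $\Phi_i(t)=t^2\log^i(4e^j/t)$ for $0\leq i\leq j$, with $\Phi_i(0)=0$. Each $\Phi_i$ is increasing on $[0,4]$, and for large $l$ and $i<j$,
\[
\E\,\Phi_i(\rho_N)\geq c\,\Phi_{i+1}(\delta).
\]
\end{lem}

\begin{proof}
On $(0,4]$ the logarithm is at least $j$. This gives monotonicity and $\Phi_i(t)\geq t^2$. By Lemma \ref{lem:stage}, it is enough to treat small $\delta$. Put $D=\log^{i+1}(4e^j/\delta)$. If $\E\rho_n^2>D\delta^2$ for some $n\leq N$, the claim follows from \eqref{eq:persist}.

Otherwise, apply Lemma \ref{lem:scales} with $p=2$, taking for $\cH$ all numbers $8^{-i'}t_0$ in $[\delta^{1/4},\delta^{1/8}]$. For small $\delta$, condition \eqref{eq:H2} holds and $\cH$ has at least $c\log(1/\delta)$ elements. So, for some $n<N$,
\[
\E[\rho_{n+1}^2\I\{\rho_{n+1}\leq\delta^{1/8}\}]\geq c\,\delta^2\log(1/\delta).
\]
On this event $\log(4e^j/\rho_{n+1})\geq\frac18\log(1/\delta)$, and hence $\E\,\Phi_i(\rho_{n+1})\geq c\,\Phi_{i+1}(\delta)$. Conclude by \eqref{eq:persist}, using $\Phi_i(t\wedge h_0)\geq c\,\Phi_i(t)$ on $[0,4]$.
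\end{proof}

\begin{lem}\label{lem:var}
Assume (A1). Then $\E\rho_1^2\leq C(\Var[X_1-X_1']+\eps^2)$.
\end{lem}

\begin{proof}
Put $u=x-x'$, $z=\E[X_1-X_1']$ and $v=\E[|X_1-X_1'-u|^2]^{1/2}$. Since $|u-z|\leq4\sqrt d$, \eqref{eq:atom2} gives $|u-z|^2\leq C\,\Var[X_1-X_1']$. Hence $v^2\leq C\,\Var[X_1-X_1']$. As $\E\rho_1^2\leq2v^2+2|u|^2$, it remains to prove that $|u|\leq C(v+\eps)$.

After applying a symmetry of the cube, we may suppose that $u_1=x_1-x_1'\geq|u|/\sqrt d$. Let $Y,Y'$ be the first coordinates of $X_1,X_1'$. For $h\in(0,1/2)$, let $f(t)=(t-1+h)_+$.

If $x_1\leq1/2$, then $f(x_1)=f(x_1')=0$, so (A1) gives $|\E f(Y')-\E f(Y)|\leq Ch^2(|u|+\eps)$. Also $f(Y'+u_1)-f(Y')\geq u_1\I\{Y'\geq1-h\}$. Therefore
\[
v\geq\E[f(Y'+u_1)-f(Y)]\geq c\,h|u|-Ch^2(|u|+\eps),
\]
and a small fixed $h$ gives the claim. If $x_1'\geq-1/2$, the same argument applies to $\E[f(-Y+u_1)-f(-Y')]$. In the remaining case $u_1>1$, so $Y'+u_1-Y\geq Y'$ and $v\geq\E[Y'_+]\geq c$.
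\end{proof}

\subsection{Technical Results for the Upper Bounds}

The next lemma is a version, for measures with atoms, of the known comparison between Wasserstein distances and negative Sobolev norms \cite{dns,nwb}. The vector field comes from the classical potential estimate \cite[Lemma 7.16]{gt}.

\begin{lem}\label{lem:transport}
Let $p\in(1,p_\star)$ and $\kappa'>0$. If $\mu,\mu'$ are measures on $\X$ of equal finite mass that both dominate $\kappa'dy$, then $\cW_p(\mu,\mu')^p\leq C(\kappa')^{1-p}\|\mu-\mu'\|_1^p$, where $C$ depends only on $d$ and $p$.
\end{lem}

\begin{proof}
For $z\in\X$, define
\[
F_z(u)=2^{-d}(z-u)\int_0^1\I\{z+(u-z)/t\in\X\}\,t^{-d-1}\,dt .
\]
Average the identity $f(z)-f(y)=\int_0^1\nabla f(z+t(y-z))\cdot(z-y)\,dt$ over $y\in\X$ and change variables. This shows that $\int F_z\cdot\nabla f\,du=f(z)-2^{-d}\int_\X f\,dy$ for smooth $f$. The indicator forces $u\in\X$ and $t\geq|u-z|/(2\sqrt d)$, so $|F_z(u)|\leq C|u-z|^{1-d}\I_\X(u)$. Since $p(d-1)<d$, the fields $F_z$ are bounded in $L^p$, uniformly in $z$. Hence $F=\int F_z\,(\mu'-\mu)(dz)$ satisfies
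\[
\|F\|_{L^p}\leq C\|\mu-\mu'\|_1,\qquad\int F\cdot\nabla f\,du=\mu'(f)-\mu(f).
\]

Let $\mu_t=(1-t)\mu+t\mu'$, and let $f_t\geq\kappa'$ be the density of its absolutely continuous part. Set $v_t=0$ on a Lebesgue null set that carries the singular parts of $\mu$ and $\mu'$, and $v_t=F/f_t$ elsewhere in $\X$. Then $\partial_t\mu_t+\nabla\cdot(v_t\mu_t)=0$ in the sense of distributions on $\R^d$. For a weakly continuous solution of this equation, $\cW_p(\mu_0,\mu_1)\leq\int_0^1\|v_t\|_{L^p(\mu_t)}\,dt$ \cite[Theorem 8.3.1]{ags}. The claim follows from $\|v_t\|^p_{L^p(\mu_t)}\leq(\kappa')^{1-p}\|F\|_{L^p}^p$.
\end{proof}

\begin{lem}\label{lem:kernel}
Let $p\in(1,p_\star)$. Suppose that $K_l,K_{l-1}$ have the form \eqref{eq:kernel}, with $g_l,g_{l-1}\geq\kappa$ and $\int|g_l(x,y)-g_{l-1}(x',y)|\,dy\leq\Lambda|x-x'|+C\eps$. Put $\alpha=2^{d-1}\kappa$. There is a kernel $\tilde P$ on $\X^2$, of total mass $1-\alpha$, such that
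\[
P((x,x'),d(y,y'))=\tfrac\kappa2\,dy\,\delta_y(dy')+\tilde P((x,x'),d(y,y'))
\]
couples $K_l(x,\cdot)$ and $K_{l-1}(x',\cdot)$, and
\begin{equation}\label{eq:onestep}
\int|y-y'|^p\,\tilde P((x,x'),d(y,y'))\leq\big\{1-2\alpha+C_{d,p}\,\kappa(\Lambda/\kappa)^p\big\}|x-x'|^p+C\eps^p ,
\end{equation}
where $C_{d,p}$ depends only on $d$ and $p$.
\end{lem}

\begin{proof}
Let $\underline r=r_l(x)\wedge r_{l-1}(x')\leq1-2\alpha$, and write
\[
K_l(x,\cdot)=\tfrac\kappa2\,dy+\underline r\,\delta_x+\mu,\qquad K_{l-1}(x',\cdot)=\tfrac\kappa2\,dy+\underline r\,\delta_{x'}+\mu'.
\]
The measures $\mu,\mu'$ have equal mass and dominate $\frac\kappa2dy$, and $\|\mu-\mu'\|_1\leq2(\Lambda|x-x'|+C\eps)$. Let $\tilde P$ be $\underline r\,\delta_{(x,x')}$ plus a $\cW_p$-optimal coupling of $\mu$ and $\mu'$. Optimal couplings can be chosen measurably in $(x,x')$ \cite[Corollary 5.22]{villani}. Lemma \ref{lem:transport} gives \eqref{eq:onestep}.
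\end{proof}

\subsection{Gaussian Proposals}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
\emph{Part 1.} The bounds on $g_l$ follow from \eqref{eq:g} and (H1). The probability of proposing a point outside $\X$ is bounded below, and hence so is $r_l$.

\emph{Part 2.} The mean acceptance rate is
\[
1-\pi_l(r_l)=\iint_{\X^2}\min\{\pi_l(x)q(x,y),\ \pi_l(y)q(y,x)\}\,dx\,dy .
\]
We have $\pi_l=\pi\,\{1+\eps_l(\psi-\pi(\psi))+o(\eps_l)\}$ uniformly. Moreover, $\pi(x)q(x,y)<\pi(y)q(y,x)$ exactly when $w(x)<w(y)$, and the ties form a null set. By dominated convergence and symmetry,
\[
\pi_l(r_l)=\pi(r)-2\eps_l\,\mathrm{Cov}_\pi(\psi,\Upsilon)+o(\eps_l).
\]
Since $\eps_{l-1}=2^\beta\eps_l$, (A2) holds if the covariance is not zero. The function $\Upsilon$ is continuous, vanishes at a maximizer of $w$, and is positive at a minimizer. So $\psi\mapsto\mathrm{Cov}_\pi(\psi,\Upsilon)$ is a non-zero linear functional.

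\emph{Part 3, condition (A3).1.} As the level sets of $w$ are null, dominated convergence shows that $A_j$ is continuously differentiable in the interior of $\X$, with
\begin{equation}\label{eq:grad}
\nabla A_j(x)=\int_\X g(x,y)\Big[\frac{a(y-ax)}{\sigma^2}-\I\{w(y)<w(x)\}\nabla\log w(x)\Big]A_{j-1}(y)\,dy .
\end{equation}
Let $\mathcal J(x,\sigma)=\det[\partial_iA_j(x)]_{i,j\leq d}$. By the inverse function theorem, (A3).1 holds with $J=d$ in a small ball around any interior point where $\mathcal J\neq0$.

We find such a point near the corner $-\mathbf 1=(-1,\dots,-1)$. For $t>0$, let $S_j(t)$ be the probability that a standard Gaussian random walk on $\R$, started at $t$, stays positive for $j$ steps. For $\mathbf t\in(0,\infty)^d$, put $B_j(\mathbf t)=\prod_iS_j(t_i)$. Substitute $x=-\mathbf1+\sigma\mathbf t$ and $y=-\mathbf1+\sigma\mathbf u$. As $\sigma\to0$ we have $1-a=O(\sigma^2)$, so $(y-ax)/\sigma\to\mathbf u-\mathbf t$, and also $w(y)/w(x)\to1$. Induction on $j$ and dominated convergence give $A_j(-\mathbf1+\sigma\mathbf t)\to B_j(\mathbf t)$. Then \eqref{eq:grad} gives
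\[
\sigma\nabla A_j(-\mathbf1+\sigma\mathbf t)\to\int_{(0,\infty)^d}\phi_d(\mathbf u;\mathbf t,I_d)(\mathbf u-\mathbf t)B_{j-1}(\mathbf u)\,d\mathbf u=\nabla B_j(\mathbf t).
\]
Consequently
\begin{equation}\label{eq:limdet}
\sigma^d\mathcal J(-\mathbf1+\sigma\mathbf t,\sigma)\to\Big(\prod_{j=1}^dB_j(\mathbf t)\Big)\det\big[(\log S_j)'(t_i)\big]_{i,j\leq d}.
\end{equation}

The functions $(\log S_j)'$, $1\leq j\leq d$, are linearly independent on $(0,\infty)$. Indeed, $S_j(t)\to1$ as $t\to\infty$, so a linear relation between them integrates to the same relation between the $\log S_j$. If $\Psi$ is the standard normal tail function, then
\[
\Psi(t/\sqrt j)\leq1-S_j(t)\leq j\,\Psi(t/\sqrt j).
\]
Hence $\log S_i(t)=o(\log S_j(t))$ as $t\to\infty$ for $i<j$, and the relation is trivial. By linear independence, we can choose $\mathbf t$ so that the limit in \eqref{eq:limdet} is not zero. This proves (A3).1 for all small $\sigma$.

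Fix one such $\sigma_0$ and put $x_\circ=-\mathbf1+\sigma_0\mathbf t$. Expand \eqref{eq:grad} at $x_\circ$ as an integral over the compact set $\X^j$. The integrand depends on $\sigma$ only through the Gaussian factors and $a(y-ax_\circ)/\sigma^2$, which extend holomorphically to a complex neighbourhood of $\mathcal I$. So $\mathcal J(x_\circ,\cdot)$ is real-analytic on $\mathcal I$. It is not zero at $\sigma_0$, and therefore its zeros have no accumulation point in $\mathcal I$.

\emph{Part 3, condition (A3).2.} We show that, for every $\sigma\in\mathcal I$ and every ball $U=B(x_\circ,R)\subset\X$, the condition holds for some $t_0$ and $c$. Otherwise there are points $x_n\neq x_n'$, with $d_n=|x_n-x_n'|\to0$, such that
\begin{equation}\label{eq:contra}
\{Kf(x_n)-Kf(x_n')\}/d_n\to0
\end{equation}
for every Lipschitz $f$ that vanishes outside $U$. Pass to a subsequence along which $x_n\to x$ and $(x_n-x_n')/d_n\to e$, where $|e|=1$.

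The level set of $w$ through $x$ is closed and null, so some closed ball $U'\subset U$ is disjoint from it. On $U'$, the function $w-w(x)$ has constant sign and is bounded away from zero. By \eqref{eq:g}, for large $n$ and all $y\in U'$,
\[
\log g(x_n,y)-\log g(x_n',y)=a\sigma^{-2}(x_n-x_n')\cdot y+z_n,
\]
where $z_n=O(d_n)$ does not depend on $y$. Along a further subsequence $z_n/d_n\to z$, and then
\[
\{g(x_n,y)-g(x_n',y)\}/d_n\to g(x,y)(a\sigma^{-2}e\cdot y+z)
\]
uniformly on $U'$. Since $a>0$, this continuous limit is not identically zero. Choose a Lipschitz $f$, supported in $U'$, whose integral against it is not zero. For large $n$ we have $f(x_n)=f(x_n')=0$, so the atoms do not contribute to $Kf$ at these points. This contradicts \eqref{eq:contra}.
\end{proof}

\end{document}
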